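# WITH SEVERAL RESPONSES, SIMPLS YIELDS CONSISTENT COEFFICIENTS AND NIPALS NEED NOT

Claude

*Autonomous unpublished manuscript*

We show that the two standard partial least squares algorithms, which agree for one response, differ in consistency when there are more. SIMPLS, stopped at a threshold sufficiently above the noise level, satisfies an error bound for every design. It therefore estimates an identifiable Hilbert–Schmidt coefficient consistently from i.i.d. Hilbert space data with finite second moments. The threshold can be computed from the data if the errors are symmetric or a mixed moment is finite. NIPALS with $a$ components can expand least squares by a factor of order $a^{1/4}$, and no more. With two responses and infinitely many predictors, its population coefficients can diverge in a Gaussian model, and for a certain heavy-tailed law with symmetric errors no choice of the number of components makes it consistent.

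*AMS subject classifications.* Primary 62J07; secondary 62R10, 65F10.

*Key words and phrases.* Collinearity, consistency, functional regression, multivariate calibration, partial least squares, shrinkage.

## 1. Introduction.

Partial least squares regresses the responses on a few linear combinations of the explanatory variables, chosen one at a time by a covariance criterion. In calibration there are often several responses, such as the concentrations of several constituents, and two algorithms are in common use. One is NIPALS, also called PLS2 [see Höskuldsson (1988)], and the other is SIMPLS [de Jong (1993)]. Their criteria are compared by ter Braak and de Jong (1998). For one response both reduce to the conjugate gradient method [Wold, Ruhe, Wold and Dunn (1984)]. For several, the difference between them is usually described as slight.

For one response, Goutis (1996) and de Jong (1995) proved that the coefficient vector is never longer than that of ordinary least squares. Goutis raised the further question of the parameter values for which this shrinkage produces a better estimate. Much is now known for one response. Nemirovskii (1986) and Hanke (1995) established the regularizing effect of stopping conjugate gradients early. Blanchard and Krämer (2010) proved universal consistency of kernel partial least squares for prediction, and Delaigle and Hall (2012) treated functional predictors. Rates for the coefficient are given by Hucker and Reiß (2024) and, for a minimal residual variant, by Babii, Carrasco and Tsafack (2024). With several responses, Cook, Helland and Su (2013) study SIMPLS in fixed dimension. Both algorithms are applied to functional data [Beyaztas and Shang (2020)], but the consistency theorem of Zhou (2020) in that setting concerns a third, Krylov space, estimator.

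Here we ask whether the two algorithms recover the true coefficient when nothing is assumed about the degree of collinearity or the smoothness of the coefficient. For SIMPLS the answer is yes, given finite second moments and a suitable stopping threshold. The proof starts from the half space inequalities of Goutis, which locate the iterates relative to the least squares point. We show that they remain approximately true when that point is replaced by the unknown parameter. For NIPALS the answer is no. We construct a fixed law, with two responses and heavy-tailed symmetric errors, under which it is inconsistent even if the number of components is chosen with knowledge of the truth. A sequence of fixed designs produces the same separation with independent normal errors.

Section 2 defines the algorithms and develops their geometry. Section 3 contains the theorems and their proofs, and Section 4 discusses their scope.

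## 2. Setup and geometry.

The data are pairs $(x_i,y_i)$, $i=1,\dots,n$, with $x_i$ and $y_i$ in separable real Hilbert spaces $\mathcal X$ and $\mathcal Y$. No intercept is fitted. We use matrix notation throughout, with a prime for the adjoint. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the usual norm for vectors and to the Hilbert–Schmidt (Frobenius) norm for operators. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. A *coefficient* is a Hilbert–Schmidt operator $B:\mathcal Y\to\mathcal X$, and it predicts $y$ by $B'x$.

Both algorithms depend on the data only through
$$A=n^{-1}\sum_i x_ix_i',\qquad S=n^{-1}\sum_i x_iy_i'.$$
They choose unit weight vectors $w_1,w_2,\dots$ and, with $W_a=(w_1,\dots,w_a)$, return
$$\hat B_0=0,\qquad \hat B_a=W_a(W_a'AW_a)^{-1}W_a'S.$$
The weights are chosen as follows.

- In SIMPLS, $w_j$ maximizes $\|S'w\|$ subject to $w'Aw_i=0$ for $i<j$.
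- In NIPALS, $w_j$ maximizes $\|R_j'w\|$, where $R_j=S-A\hat B_{j-1}$ is the cross-product matrix of the deflated data.

Ties may be broken arbitrarily. Each algorithm ends when its maximum is zero, and $\hat B_a$ then keeps its last value. The *population version* uses $Exx'$ and $Exy'$ in place of $A$ and $S$.

### 2.1. The geometry of SIMPLS.

Let $\sigma_1\ge\sigma_2\ge\cdots>0$ be the successive maxima, and define unit vectors $v_j$ by $S'w_j=\sigma_jv_j$.

**LEMMA 1.** *For any data, SIMPLS ends after finitely many steps, and $w_j'Aw_j>0$. The span $\mathcal W$ of the weights is invariant under $A$ and contains the range of $S$. Moreover,*
$$\sigma_jw_j-Sv_j\in\operatorname{span}(Aw_1,\dots,Aw_{j-1}),\tag{1}$$
$$\sigma_i\sigma_j\,w_i'w_j=\min(\sigma_i^2,\sigma_j^2)\,v_i'v_j.\tag{2}$$

PROOF. Let $Q_j$ project orthogonally onto the complement of the span in (1). Then $w_j$ and $v_j$ are leading singular vectors of $Q_jS$, so $\sigma_jw_j=Q_jSv_j$, which gives (1). For $i\le j$ we have $Q_iw_j=w_j$. Hence $\sigma_iw_i'w_j=v_i'S'w_j=\sigma_jv_i'v_j$, which gives (2).

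The range of $S$ lies in that of $A$, and by (1) so does $w_j$. Thus $w_j'Aw_j>0$, the weights are linearly independent, and the algorithm ends. When it does, the range of $S$ lies in $A\mathcal W$. By (1), $\mathcal W\subset A\mathcal W$, and the two spaces are equal by dimension. □

Put $d_j=(w_j'Aw_j)^{-1}$. For a set $J$ of steps let
$$G_J=\sum_{j\in J}d_jw_jw_j',\qquad P_J=\sum_{j\in J}d_jv_jv_j',\qquad \hat B_J=G_JS=\sum_{j\in J}d_j\sigma_jw_jv_j'.$$
When $J=\{j:\sigma_j>t\}$ we write $G_t$, $P_t$ and $\hat B(t)$. Thus $\hat B(t)$ is the ordinary SIMPLS estimate that retains the components whose criterion exceeds $t$.

Fix $\tau>0$ and any coefficient $B$, and define
$$\Xi=S-AB,\qquad \delta=\|\Xi\|_{\rm op},\qquad \eta=\delta\|P_\tau\|,$$
$$\Delta_t=B-\hat B(t),\qquad F_t=(I-G_tA)B=\Delta_t+G_t\Xi.$$
We have $\|P_J\|^2=\sum_{i,j\in J}d_id_j(v_i'v_j)^2$, which increases with $J$. By (2), $|w_i'w_j|\le|v_i'v_j|$, so $\|G_J\|\le\|P_J\|$. Therefore
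$$\|F_t-\Delta_t\|\le\eta\qquad(t\ge\tau).\tag{3}$$

**LEMMA 2.** *If $t\ge\tau$ and $J\subset\{j:\sigma_j>t\}$, then*
$$\langle F_t,\hat B_J\rangle\ge-\eta\|\Delta_t\|.\tag{4}$$

PROOF. Let $R=(I-AG_t)S=A\Delta_t+\Xi$. The operator $I-AG_t$ annihilates $Aw_i$ whenever $\sigma_i>t$. By (1), $(I-AG_t)\sigma_jw_j=Rv_j$ for $j\in J$, and so $(I-AG_t)\hat B_J=RP_J$. Since $G_tR=0$,
$$\langle F_t,\hat B_J\rangle=\langle B,RP_J\rangle=\langle\Delta_t,RP_J\rangle
=\operatorname{tr}(\Delta_t'A\Delta_tP_J)+\langle\Delta_t,\Xi P_J\rangle.$$
The trace is that of a product of two positive semidefinite operators, so it is nonnegative. The last term is at least $-\delta\|P_J\|\|\Delta_t\|$. □

For one response and $B$ equal to the least squares estimate, $\eta=0$ and (4) is inequality (18) of Goutis (1996).

To control $\eta$ we randomize the threshold, a device used only in the proof. Let $T$ satisfy
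$$\Pr(T\ge s)=h(s):=\min\{1,(\tau/s)^{3/2}\},$$
and let $E_T$ denote expectation over $T$ with the data fixed.

**LEMMA 3.** *We have*
$$\tau^2\|P_\tau\|^2\le\tfrac{16}{7}\,E_T\|\hat B(\tau)-\hat B(T)\|^2,\tag{5}$$
$$\|A\,E_TF_T\|_{\rm op}\le(9/8)^{1/2}\tau+\tfrac52\delta.\tag{6}$$

PROOF. Dividing $S$ and $B$ by $\tau$, we may take $\tau=1$.

For (5), let all sums run over steps with $\sigma_j>1$, and put $z_j=\sigma_j^{-7/2}$. Step $j$ contributes to $\hat B(1)-\hat B(T)$ when $\sigma_j\le T$. By (2),
$$\begin{aligned}E_T\|\hat B(1)-\hat B(T)\|^2
&=\sum_{i,j}d_id_j(v_i'v_j)^2\min(\sigma_i,\sigma_j)^2\max(\sigma_i,\sigma_j)^{-3/2}\\
&=\sum_{i,j}d_id_j(v_i'v_j)^2\sigma_i^2\sigma_j^2\min(z_i,z_j)=\int_0^1\|M(z)\|^2dz,\end{aligned}$$
where $M(z)=\sum_{j:z_j>z}d_j\sigma_j^2v_jv_j'$. Also $P_1=\int_0^1\frac47z^{-3/7}M(z)\,dz$. The Cauchy–Schwarz inequality gives (5), because $\int_0^1(\frac47z^{-3/7})^2dz=16/7$.

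For (6), let $H=I-(E_TG_T)A$, so that
$$A\,E_TF_T=AHB=H'AB=H'S-H'\Xi.$$
It is enough to show that $\|S'H\|_{\rm op}^2\le9/8$ and $\|H\|_{\rm op}\le5/2$. By Lemma 1, $H$ is the identity and $S'$ is zero on $\mathcal W^\perp$. On $\mathcal W$ we have $Hw_j=h(\sigma_j)w_j$. By (2), the correspondence
$$\sigma_jw_j\longmapsto 1_{(0,\sigma_j^2)}\,v_j$$
extends to a linear isometry of $\mathcal W$ into $L^2((0,\infty);\mathcal Y)$.

Put $k(z)=\min(1,z^{-3/4})$ and $g(z)=zk(z)$, and denote derivatives by dots. Under the isometry, $S'H$ and $H$ act respectively as
$$\phi\mapsto\int_0^\infty\dot g(z)\phi(z)\,dz,\qquad 
\phi\mapsto\Big[z\mapsto k(z)\phi(z)+\int_z^\infty\dot k(s)\phi(s)\,ds\Big],$$
as is seen by applying them to $1_{(0,\sigma_j^2)}v_j$. The first map has squared norm at most $\int\dot g^2=9/8$. For the second we use $|\dot k(s)|\le3/(4s)$ and Hardy's inequality
$$\int_0^\infty\Big(\int_z^\infty\frac{\psi(s)}{s}\,ds\Big)^2dz\le4\int_0^\infty\psi(s)^2ds$$
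[Hardy, Littlewood and Pólya (1952), Theorem 328]. Its norm is therefore at most $1+\frac34\cdot2=\frac52$. □

### 2.2. The geometry of NIPALS.

In this subsection the weights and iterates are those of NIPALS. We use two elementary facts.

First, the normal equations give $w'(S-A\hat B_a)=0$ for $w$ in the span of the first $a$ weights, and for all $w$ once the algorithm has ended. For such $w$,
$$\|S'w\|\le\|Aw\|\,\|\hat B_a\|.\tag{7}$$

Second, suppose that there are two responses and that, for $j\le m$, the leading singular value of $R_j$ is simple and $W_j'AW_j$ is nonsingular. Then the first $m$ weights, suitably signed, and the first $m$ iterates are continuous at $(A,S)$. This follows by induction, since $w_j$ is proportional to $R_j$ times the leading eigenvector of the $2\times2$ matrix $R_j'R_j$.

The next lemma lets us prescribe a run of NIPALS. The idea of prescribing the history of a Krylov method goes back to Hestenes and Stiefel (1952); see also Greenbaum, Pták and Strakoš (1996).

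Take numbers $s_1>s_2>\cdots>0$ and $c_j>0$, and unit vectors $v_j\in\mathbb R^2$. The sequences may have a finite length $m$, in which case $R_{m+1}=0$ below. If they are infinite we require
$$\sum_jc_j<\infty,\qquad\sum_js_j^2/c_j<\infty,\tag{8}$$
which implies $s_j\to0$. Let $e_j$ be the standard basis of $\mathbb R^m$ or $\ell^2$, put $\Pi_j=I-v_jv_j'$, and define
$$R_j=\sum_{k\ge j}s_ke_kv_k'\Pi_{k-1}\cdots\Pi_j,\qquad l_j=s_je_j-R_{j+1}v_j,$$
$$A=\sum_jl_jl_j'/c_j,\qquad S=R_1.\tag{9}$$

**LEMMA 4.** *The operator $A$ in (9) is injective and has finite trace, and $\|l_j\|^2\le2s_j^2$. NIPALS applied to $(A,S)$ has residuals $R_j$, each with a simple leading singular value, and weights $\pm e_j$. Its iterates $B_a$ have rows*
$$e_j'B_a=s_j^{-1}v_j'\sum_{k=j}^ac_kv_kv_k'.\tag{10}$$
*In the infinite case, let $B$ be given by (10) with $a=\infty$. If $\|B\|<\infty$, then $l_j'B=c_jv_j'$ for all $j$, and $AB=S$.*

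PROOF. For a unit vector $u$, put $u_k=\Pi_{k-1}\cdots\Pi_ju$. Then $(v_k'u_k)^2=\|u_k\|^2-\|u_{k+1}\|^2$, so $\|R_ju\|^2=\sum_ks_k^2(v_k'u_k)^2\le s_j^2$. This bounds $\|l_j\|$ and the trace of $A$. Next,
$$R_j=s_je_jv_j'+R_{j+1}\Pi_j,\qquad R_j-R_{j+1}=l_jv_j'.$$
In the first identity the second summand annihilates $v_j$, has range orthogonal to $e_j$, and has operator norm less than $s_j$. So $s_j$ is the simple leading singular value of $R_j$, with singular vectors $e_j$ and $v_j$.

If $Aw=0$, then $l_k'w=0$ for all $k$. Hence $R_j'w=\sum_{k\ge j}v_kl_k'w=0$, and $s_je_j'w=v_j'R_j'w=0$ for all $j$. Thus $A$ is injective.

The vector $l_j$ vanishes before coordinate $j$ and equals $s_j$ there. So there is a unique $B_a$, supported on the first $a$ rows, with $l_j'B_a=c_jv_j'$ for $j\le a$. It satisfies $l_j'B_a=0$ for $j>a$, whence $S-AB_a=R_{a+1}$. The first $a$ rows of $R_{a+1}$ vanish, so $B_a$ solves the normal equations on the span of $e_1,\dots,e_a$. By induction it is the NIPALS iterate. Formula (10) follows from $s_je_j'B_a=v_j'R_j'B_a$.

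Finally, let $C_j=\sum_{k\ge j}c_kv_kv_k'$. The definition of $B$ gives
$$R_j'B-C_j=\Pi_j(R_{j+1}'B-C_{j+1}).$$
Iterating, and using $R_k\to0$ and $C_k\to0$, we obtain $R_j'B=C_j$. Taking differences gives $l_j'B=c_jv_j'$, and then $AB=\sum_jl_jv_j'=S$. □

## 3. The main results.

### 3.1. Consistency of SIMPLS.

The first result is deterministic. It places no condition on the design or on the number of responses.

**THEOREM 1.** *Let $B$ be any coefficient, and let $\tau>0$ satisfy $\tau\ge10\|S-AB\|_{\rm op}$. Then, for every $U:\mathcal Y\to\mathcal X$ of finite trace norm, the SIMPLS estimate satisfies*
$$\|\hat B(\tau)-B\|\le3\|B-AU\|+2(\tau\|U\|_*)^{1/2}.\tag{11}$$

PROOF. Let $D=\hat B(\tau)-\hat B(T)$, so that $\Delta_T=\Delta_\tau+D$. Put
$$\alpha=\|\Delta_\tau\|,\qquad\zeta^2=E_T\|D\|^2,\qquad\omega^2=E_T\|\Delta_T\|^2.$$
By (5) and $\delta\le\tau/10$, we have $\eta\le\zeta/6$.

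We first compare $\alpha$ and $\eta$ with $\omega$. Since $D=\hat B_J$ with $J=\{j:\tau<\sigma_j\le T\}$, (3) and (4) give $\langle\Delta_\tau,D\rangle\ge-\eta(\alpha+\|D\|)$. Hence
$$\omega^2\ge\alpha^2+\zeta^2-2\eta(\alpha+\zeta)\ge\alpha^2-\tfrac13\alpha\zeta+\tfrac23\zeta^2.$$
Minimizing over one variable at a time shows that the right side is at least $\frac{23}{24}\alpha^2$ and at least $\frac{23}{36}\zeta^2$. Thus
$$\alpha\le(24/23)^{1/2}\omega,\qquad\eta\le\omega/4.\tag{12}$$

We now bound $\omega$. Using $B=\Delta_T+\hat B(T)$, and again (3) and (4),
$$\langle F_T,B\rangle\ge\|\Delta_T\|^2-2\eta\|\Delta_T\|.$$
With $\bar F=E_TF_T$, it follows that $\langle\bar F,B\rangle\ge\omega^2-2\eta\omega\ge\omega^2/2$. On the other hand, $\|\bar F\|\le\omega+\eta\le5\omega/4$ by (3), and $\|A\bar F\|_{\rm op}\le4\tau/3$ by (6). Therefore
$$\tfrac12\omega^2\le\langle\bar F,B-AU\rangle+\langle A\bar F,U\rangle\le\tfrac54\omega\|B-AU\|+\tfrac43\tau\|U\|_*.$$
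This implies $\omega\le\frac52\|B-AU\|+(\frac83\tau\|U\|_*)^{1/2}$, and (12) gives (11). □

Now let the data be independent copies of $(x,y)$, where
$$y=B'x+\varepsilon,\qquad E\|x\|^2+E\|\varepsilon\|^2<\infty,\qquad Ex\varepsilon'=0.\tag{13}$$
As part of model (13) we assume that $\Sigma=Exx'\ne0$, that $\|B\|<\infty$, and that the range of $B$ is orthogonal to the null space of $\Sigma$. The last condition only serves to identify $B$. We write $A_n$ and $S_n$ for the sample quantities.

**THEOREM 2.** *Assume model (13).*

(i) *If $\tau_n\to0$ sufficiently slowly, at a rate depending on the law of $(x,y)$, then the SIMPLS estimate satisfies $\|\hat B(\tau_n)-B\|\to0$ in probability.*

(ii) *Suppose that $(x,\varepsilon)$ has the same law as $(x,-\varepsilon)$, or that $E\|x\|^2\|\varepsilon\|^2<\infty$. Then the same conclusion holds with*
$$\tau_n=\Big\{n^{-2}\sum_{i=1}^n\|x_i\|^2\big(\|x_i\|^2+\|y_i\|^2\big)\Big\}^{1/4}.\tag{14}$$

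PROOF. Let $\Xi_n=S_n-A_nB=n^{-1}\sum x_i\varepsilon_i'$. The law of large numbers in Hilbert space gives $\|A_n-\Sigma\|\to0$ and $\|\Xi_n\|\to0$ almost surely. The range of $B$ lies in the closure of the range of $\Sigma$. So for every $\gamma>0$ there is a $U$ of finite rank with $\|B-\Sigma U\|<\gamma$, and then $\|B-A_nU\|<\gamma$ eventually. By Theorem 1, consistency follows whenever $\tau_n\to0$ and $\|\Xi_n\|/\tau_n\to0$ in probability. This proves (i).

The threshold (14) tends to zero because $\max_{i\le n}\|x_i\|^2/n\to0$ almost surely. It remains to show that $\|\Xi_n\|=O_P(\tau_n^2)$.

In the symmetric case let $r_n^2=n^{-2}\sum\|x_i\|^2\|\varepsilon_i\|^2$. Multiplying the errors by independent random signs changes neither their joint law with the $x_i$ nor $r_n$. Chebyshev's inequality over the signs gives $\Pr(\|\Xi_n\|>Cr_n)\le C^{-2}$. Also $r_n^2\le(1+\|B\|^2)\tau_n^4$, since $\varepsilon_i=y_i-B'x_i$.

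In the other case $\|\Xi_n\|=O_P(n^{-1/2})$. By the Cauchy–Schwarz inequality, $n^{1/2}\tau_n^2\ge n^{-1}\sum\|x_i\|^2$, which tends to $\operatorname{tr}\Sigma>0$. □

### 3.2. Inconsistency of NIPALS.

From now on $\hat B_a$ denotes the NIPALS estimate and $B_a$ its population version. We first determine how far NIPALS can be from shrinking.

**THEOREM 3.**

(i) *For any data, and any number of responses, $\|\hat B_a\|\le a^{1/4}\|\hat B_{\rm LS}\|$, where $\hat B_{\rm LS}$ is the minimum norm least squares estimate. Likewise $\|B_a\|\le a^{1/4}\|B\|$ in model (13).*

(ii) *For every $a\ge2$ there are data with two responses and a nonsingular design, on which the algorithm meets no ties, such that $\|\hat B_a\|\ge\frac14a^{1/4}\|\hat B_{\rm LS}\|>0$.*

(iii) *There is a jointly Gaussian model (13), with $\mathcal X=\ell^2$, two responses and injective $\Sigma$, in which the population algorithm meets no ties and, for some $c>0$ and all large $a$,*
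$$\|B_a\|\ge c\,a^{1/4}/\log a.$$

PROOF. (i) The two cases have the same proof, which uses only $S=AB$. We write it for the population. Let $s_j=\|R_j\|_{\rm op}$, and choose the unit vector $v_j$ so that $s_jw_j=R_jv_j$. The normal equations $W_{j-1}'R_j=0$ show that the weights are orthonormal. With $C_j=(B-B_{j-1})'A(B-B_{j-1})$, they also give, for $j\le a$,
$$R_j'B=C_j,\qquad R_j'B_a=C_j-C_{a+1}=(B_a-B_{j-1})'A(B_a-B_{j-1}).$$
Thus $0\le C_j-C_{a+1}\le C_j$ in the order of positive semidefinite operators, and
$$s_j^2\|B_a'w_j\|^2=\|(C_j-C_{a+1})v_j\|^2\le\|C_j\|_{\rm op}\,v_j'C_jv_j\le s_j\|B\|\cdot s_j\|B'w_j\|.$$
Dividing by $s_j^2$ and summing gives $\|B_a\|^2\le\|B\|\sum_{j\le a}\|B'w_j\|\le a^{1/2}\|B\|^2$.

(ii) Put $N=a-1$ and $\epsilon=N^{-1/4}$. Apply Lemma 4 with $m=a+1$, with $v_j=(0,1)'$ for $j\le N$, and with
$$c_a^{1/2}v_a=(1,\epsilon)',\qquad c_{a+1}^{1/2}v_{a+1}=(1,-\epsilon)'.$$
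The pair (9) arises from the $m$ observations $x_j=(m/c_j)^{1/2}l_j$ and $y_j=(mc_j)^{1/2}v_j$, and $\hat B_{\rm LS}=\hat B_m$. Let all $s_j\to1$ and let $c_1,\dots,c_N\to0$. By (10),
$$\|\hat B_a\|^2\to N\epsilon^2(1+\epsilon^2)+(1+\epsilon^2)^2>a^{1/2},$$
$$\|\hat B_m\|^2\to4N\epsilon^4+\frac{4+4\epsilon^6}{1+\epsilon^2}+(1+\epsilon^2)^2\le12.$$
Parameters near this limit give the claim.

(iii) Let
$$\theta=2^{-11},\qquad\mu=\frac{1-\theta}{1-\theta/2},\qquad g_k=(1,2^{-k})',\qquad q_k=(-\mu2^{-k},1)'.$$
We apply Lemma 4 with the steps arranged in blocks $k=1,2,\dots$. Block $k$ consists of $16^k$ *small* steps, each with $c_jv_jv_j'=\theta^k64^{-k}q_kq_k'$, followed by one *large* step with $c_jv_jv_j'=\theta^kg_kg_k'$. Choose the $s_j$ strictly decreasing, with $k\theta^k\le s_j\le2k\theta^k$ in block $k$. This block contributes $O(\theta^k)$ and $O(k^22^{-k})$ to the two series in (8), so both converge.

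The $c_j$ of all small steps in blocks $k,k+1,\dots$ add up to $O(\theta^k4^{-k})$. For the large steps,
$$\sum_{i\ge k}\theta^ig_ig_i'q_k=\sum_{i\ge k}\theta^i(2^{-i}-\mu2^{-k})\,g_i.$$
The first coordinate of this vector vanishes by the choice of $\mu$, and the second is $O(\theta^k4^{-k})$. By (10) with $a=\infty$, a row of $B$ belonging to a small step of block $k$ has norm $O(4^{-k}/k)$. The row of the large step has norm $O(1/k)$. So block $k$ contributes $O(k^{-2})$ to $\|B\|^2$, and $AB=S$ by Lemma 4. Take $x\sim N(0,A)$, with independent standard normal errors.

A finite iterate does not benefit from this cancellation. Suppose that after $a$ steps block $k$ is complete and block $k+1$ is not, so that $a$ is of order $16^k$. For each small step $j$ of block $k$,
$$\sum_{i=j}^ac_iv_iv_i'q_k=(1-\mu)\theta^k2^{-k}g_k+O(\theta^k4^{-k}).$$
Since $\mu<1$, for large $k$ each of the corresponding $16^k$ rows of $B_a$ has norm at least a positive constant times $2^{-k}/k$. Hence $\|B_a\|$ is at least a positive constant times $2^k/k$. □

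Part (iii) does not by itself prove inconsistency. A sample run eventually leaves the population path, and it might then pass close to $B$. The next theorem gives a law for which the whole sample run stays away from $B$.

**THEOREM 4.** *There are a constant $\kappa>0$ and a model (13), with $\mathcal X=\ell^2$, two responses, injective $\Sigma$ and $(x,\varepsilon)$ distributed as $(x,-\varepsilon)$, such that*
$$\limsup_{n\to\infty}\ \Pr\Big(\min_{a\ge0}\|\hat B_a-B\|\ge\kappa\Big)\ge\frac1{2e}.$$
*In this model no choice of the number of components makes NIPALS consistent, whereas SIMPLS with the threshold (14) is consistent.*

PROOF. Take $A$, $S$, $B$, $l_j$, $c_j$ and $v_j$ from the proof of Theorem 3(iii). No $B_a$ equals $B$, because $R_{a+1}\ne0$, and $\|B_a\|\to\infty$. Hence $2\kappa:=\inf_a\|B_a-B\|>0$.

We first find a sequence of open sets of pairs on which every iterate is far from $B$. Given $k\ge1$, take $m=m_k$ so large that
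$$c_m<2^{-k},\qquad2^{-k}/\|l_m\|>\|B\|+\kappa.$$
Let $A^{(k)}$ be the operator (9) with $c_m$ replaced by $2^{-k}$. Note that $S$ and the $l_j$ do not depend on $c_m$. By Lemma 4, NIPALS applied to $(A^{(k)},S)$ has weights $\pm e_j$, and for $a<m$ its iterates are the original $B_a$.

Let $w$ in the span of $e_1,\dots,e_m$ solve $l_j'w=0$ for $j<m$ and $l_m'w=1$. Then $A^{(k)}w=2^kl_m$ and $S'w=v_m$, so
$$\|S'w\|/\|A^{(k)}w\|>\|B\|+\kappa.$$
For nearby pairs, continuity keeps the iterates with $a<m$ at distance at least $\kappa$ from $B$. It also preserves the last inequality, with $w$ replaced by the same combination of the first $m$ perturbed weights. By (7), this controls all iterates with $a\ge m$ at once. So there is $\gamma_k>0$ such that
$$\|A_n-A^{(k)}\|+\|S_n-S\|<\gamma_k\quad\Longrightarrow\quad\min_a\|\hat B_a-B\|\ge\kappa.\tag{15}$$
Choose $m_1<m_2<\cdots$ successively so that, in addition,
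$$(1+\|B\|)\sum_{j\ge m_{k+1}}\|l_j\|^2/c_j<\gamma_k/2.\tag{16}$$

We next define the law, in terms of integers $n_k\ge8^kn_{k-1}$, with $n_0=1$, to be chosen below. For given $k$ write $l$, $c$ and $v$ for $l_{m_k}$, $c_{m_k}$ and $v_{m_k}$. An observation has one of the following types, all signs being independent and fair.

- With probability $1/2$, $\varepsilon=0$ and $x$ is centered Gaussian with covariance $2\sum l_jl_j'/c_j$, the sum being over $j\notin\{m_1,m_2,\dots\}$.
- Type $(k,1)$ has probability $1/n_k$. Here $x=\pm(2^kn_k)^{1/2}l$ and $\varepsilon=\pm(2^kn_k)^{1/2}(2^{-k}-c)v$.
- Type $(k,2)$ has probability $1/(kn_k)$. Here $x=\pm\{kn_k(c^{-1}-2^k)\}^{1/2}l$ and $\varepsilon=0$.
- With the remaining probability, $x=0$ and $\varepsilon=0$.

Put $y=B'x+\varepsilon$. Types $(k,1)$ and $(k,2)$ together contribute $ll'/c$ to $Exx'$ and $ll'B/c=lv'$ to $Exy'$. Thus $\Sigma=A$. The errors are symmetric and $E\|\varepsilon\|^2\le\sum2^{-k}$, so (13) holds.

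Consider the contribution to $(A_n,S_n)$ from the Gaussian type and the types $(i,1)$, $(i,2)$ with $i<k$. For given $n$ its law depends only on $n_1,\dots,n_{k-1}$. By the law of large numbers, we can choose $n_k$ so that at $n=n_k$ this contribution is within $\gamma_k/2$ of its mean, in the distance of (15), with probability at least $1-1/k$.

In a sample of size $n_k$, the probability of seeing type $(k,2)$, or a type with first index above $k$, is at most $1/k+2n_k\sum_{i>k}n_i^{-1}$, which tends to zero. The probability of exactly one observation of type $(k,1)$, with its two signs equal, is $\frac12(1-1/n_k)^{n_k-1}$, which tends to $1/(2e)$. Because $B'l=cv$, this observation contributes exactly $2^kll'$ to $A_n$ and $lv'$ to $S_n$. These are the terms of index $m_k$ in $A^{(k)}$ and $S$. The missing terms, of indices $m_i$ with $i>k$, are bounded by (16).

Hence the hypothesis of (15) holds at $n=n_k$ with probability at least $1/(2e)-o(1)$. The assertion about SIMPLS is Theorem 2(ii). □

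The law just constructed has heavy tails. If the design may vary, independent normal errors suffice, and the failure has probability close to one.

**THEOREM 5.** *For every $\gamma>0$ there is a finite dimensional linear model with a fixed nonsingular design, two responses, $\|B\|\le1$ and i.i.d. centered normal errors, together with a nonrandom $\tau$, for which the following holds with probability at least $1-\gamma$. Every NIPALS estimate satisfies $\|\hat B_a-B\|\ge1/3$, while the SIMPLS estimate satisfies $\|\hat B(\tau)-B\|\le\gamma$.*

PROOF. We begin with a limiting pair. Let $N\ge30$ and $\rho=(N+2)^{-1/2}$. Let $e_0,\dots,e_{N+1},z$ be an orthonormal basis of $\mathbb R^{N+3}$, and put $\mathbf 1=\sum e_j$ and $f_j=e_j-e_{j+1}$. Define
$$A_0=\Lambda\sum_{j<N}f_jf_j'+f_Nf_N',\qquad u=\tfrac12f_N+\rho z,\qquad S_0=(e_0,u),\qquad B=A_0^+S_0,$$
where $A_0^+$ is the Moore–Penrose inverse. The null space of $A_0$ has orthonormal basis $\rho\mathbf 1$, $z$, and $S_0-A_0B=\rho\,(\rho\mathbf 1,z)$.

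The vector $b=\rho^2\mathbf 1-e_{N+1}$ is orthogonal to the null space and to $f_0,\dots,f_{N-1}$. It satisfies $f_N'b=1$ and $\|b\|^2=1-\rho^2$. Hence the second column of $B$ is $b/2$, and $A_0^+\to bb'$ as $\Lambda\to\infty$. We can therefore fix $\Lambda$ with $\|A_0^+\|_{\rm op}\le1$ and $\|B\|\le1$.

Apply NIPALS to $(A_0,S_0)$. By induction, for $a\le N$ the weights are $e_0,\dots,e_{a-1}$, the iterate is $(\Lambda^{-1}\sum_{j<a}(a-j)e_j,\ 0)$, and the residual is $(e_a,u)$. Indeed, for $a<N$ the columns of this residual are orthogonal and $\|u\|<1$. All these iterates have error at least $\|b\|/2>0.4$.

At $a=N$ the columns of the residual have inner product $1/2$. The next weight is thus uniquely determined up to sign, and it is proportional to $e_N+tu$ for some $0<t<1$. The first $N+1$ weights span the same space as $e_0,\dots,e_{N-1}$ and
$$w=(1+t/2)(e_0+\cdots+e_N)-(t/2)e_{N+1}+t\rho z.$$
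Here $A_0w=(1+t)f_N$ and $u$ are both orthogonal to $e_0,\dots,e_{N-1}$. The second column of iterate $N+1$ is therefore $w(w'u)/(1+t)^2$. Since $w'u\ge(1+t)/2$, its first $N+1$ entries are at least $3/8$. So this iterate has norm above 2 and error above 1.

We now realize $(A_0,S_0)$ as a limit of normal models. Let $A$ equal $A_0$ on the range of $A_0$ and $\nu I$ on an additional orthogonal space $\mathbb R^L$, where $\nu=L^{-1/2}$. Take $n=N+1+L$, the design matrix $(nA)^{1/2}$, the coefficient $B$, and error variance $n\rho^2\nu$. Then $S=AB+\rho\nu^{1/2}A^{1/2}Z$, where $Z$ has independent standard normal entries.

As $L\to\infty$, the noise in the range of $A_0$ tends to zero. The noise in $\mathbb R^L$ is $\rho L^{-1/2}Z_2$, where $Z_2$ is the corresponding block of $Z$ and $L^{-1}Z_2'Z_2\to I$ in probability. The algorithm stays in the invariant subspace spanned by the range of $A_0$ and the columns of $Z_2$. Identify this subspace with $\mathbb R^{N+3}$ by sending the columns of $Z_2(Z_2'Z_2)^{-1/2}$ to $\rho\mathbf 1$ and $z$. Then $(A,S)\to(A_0,S_0)$ in probability.

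By continuity, with probability tending to one all iterates with $a\le N+1$ have error at least $1/3$. If $a\ge N+2$, either the algorithm has ended or the span of its weights has codimension at most one. In both cases (7) applies to some unit vector $w$ in the two dimensional null space of $A_0$. Uniformly over such vectors, $\|Aw\|=\nu$ and $\|S'w\|\to\rho$. Hence $\min_{a\ge N+2}\|\hat B_a\|\to\infty$ in probability.

Finally, $\|S-AB\|_{\rm op}\to\rho$ in probability. Apply Theorem 1 with $\tau=11\rho$ and $U=A_0^+B$, for which $AU=B$ and $\|U\|_*\le\sqrt2$. With probability tending to one, the SIMPLS error is at most $8\rho^{1/2}$. Taking first $N$ and then $L$ large completes the proof. □

## 4. Discussion.

Theorem 1 gives a partial answer, for any number of responses, to the question of where partial least squares improves on least squares. Consider a fixed design of full rank with $q$ responses and uncorrelated centered errors of variance $\sigma^2$. Then $E\|S-AB\|^2=\sigma^2q\operatorname{tr}A/n$. By Markov's inequality, (11) holds with probability at least $1-\gamma$ for
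$$\tau=10\sigma\{q\operatorname{tr}A/(n\gamma)\}^{1/2}.$$
The mean squared error of least squares is $\sigma^2q\operatorname{tr}A^{-1}/n$. Comparing the two gives an explicit set of coefficients on which the squared error of SIMPLS is below this value with that probability. The condition is sufficient only. It asks that $B$ be small along the directions in which the explanatory variables vary little, but it allows large coefficients elsewhere.

For one response the criterion $\sigma_j$ is the smallest residual norm of the normal equations over the preceding Krylov space. Stopping on this quantity is due to Hanke (1995), and in that case Theorem 1 is close to his deterministic error bounds. Those arguments use scalar residual polynomials, which are not available for several responses. Lemmas 2 and 3 take their place.

The geometry shows where the two algorithms part. By (2), the inner product of two SIMPLS increments is a positive multiple of $(v_i'v_j)^2$, so later increments cannot cancel earlier ones. Formula (10) permits such cancellation for NIPALS. In our examples the algorithm spends many steps on one combination of the responses, and a slight mixing with another combination then enters all those rows of the coefficient matrix at once.

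The negative results concern coefficients, not fitted values. In the model of Theorem 3(iii), the excess prediction error of $B_a$ is $\sum_{j>a}c_j$, which tends to zero while $\|B_a\|$ diverges. Good prediction under the original design therefore does not vouch for the coefficients. In the simulations of Zhou (2020), NIPALS had a larger average estimation error than SIMPLS in every reported setting, with similar prediction errors, though we do not claim that our mechanism is the cause. Our examples are specially constructed, and Theorem 4 uses heavy tails and a subsequence of sample sizes. We have not determined whether NIPALS, with the best number of components, can be inconsistent under a single Gaussian law.
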